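# Survey Propagation Computes the Stable Part of Gibbs Samples in Non-Convex Mean-Field Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate survey propagation (ASP) is a message-passing algorithm whose state evolution is given by the replica symmetry breaking (RSB) equations. We determine how its output is related to the Gibbs measure of the instance on which it runs. We consider bounded vector spins at positive temperature, coupled through a Gaussian matrix by a smooth Lipschitz energy. This covers mismatched low-rank estimation, bipartite spin glasses, and perceptrons and committee machines with smooth Lipschitz losses. We assume no convexity and no formula for the free energy, and the statements concern the unperturbed model.

We prove that a Gibbs sample equals the output of $t$ iterations of ASP, run at a solution of the RSB equations, plus a remainder that is asymptotically orthogonal to every polynomial of degree less than $t$ in the disorder. Here $t$ is fixed. The solution may depend on the sample, and we do not identify it. We deduce a disorder chaos theorem for the whole class, and that ordinary message passing computes the marginals whenever the order parameters concentrate exponentially. In planted models these results use an informative initialization. We remove it for mismatched estimation of a rank-one signal whose prior is Rademacher, or has nonzero mean and a unique Bayes fixed point.

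## I. Introduction

### A. General motivation

The cavity method predicts that, under replica symmetry, approximate message passing (AMP) converges to the Gibbs marginals of a large random instance. State evolution does not prove this. It describes the statistics of the iterates, and says nothing about their position relative to the Gibbs measure.

The question becomes sharper when the model is mismatched or the loss is non-convex, because replica symmetry may then break. Antenucci, Krzakala, Urbani and Zdeborová [1] introduced ASP for this regime, as a dense analogue of survey propagation. They showed that its state evolution gives the one-step RSB equations, and they asked what further levels of symmetry breaking achieve algorithmically. Behind this lies a more basic question: *what does survey propagation compute?*

We answer it for a class that includes non-convex spin glasses and neural network models. ASP computes the part of a Gibbs sample that is stable under small changes of the disorder. The rest is invisible to polynomials of bounded degree (Theorem 2).

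The proof sets aside a small random set of sites, and it conditions and perturbs the measure only on the other sites. The small set still represents the whole system faithfully, and the cavity method applies to it. One cavity step then advances ASP by one iteration and lowers the degree of a competing polynomial by one.

### B. The class of models

Let $G$ be a symmetric $N\times N$ matrix with zero diagonal and independent standard Gaussian entries above it, and put $W=G/\sqrt N$. Each site has a label $\theta_i$, drawn independently from a law $P_0$. It also has a spin $x_i\in\mathbb R^r$, whose prior $P_X(\cdot|\theta_i)$ is supported in a fixed ball. The Gibbs measure is

$$\mu(dx)\propto e^{H(x)}\prod_iP_X(dx_i|\theta_i),\qquad H(x)=\sum_{i=1}^NU(\theta_i,x_i,z_i,m),\tag{1}$$

$$z_i=\sum_jW_{ij}x_j,\qquad m=\frac1N\sum_j\phi(\theta_j,x_j).$$

**Standing assumptions.** The vector-valued function $\phi$ and the function $U(\theta,x,0,0)$ are bounded and measurable. The function $U$ is $C^3$ in $(z,m)$, with uniformly bounded derivatives of orders one to three. None of these data depends on $N$.

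Writing $U_i$ for the $i$-th term of $H$, we define the *extended spins* and the global averages

$$\sigma_i(x)=(x_i,\partial_zU_i)\in\mathbb R^{2r},\qquad \kappa(x)=\frac1N\sum_i\big(\phi(\theta_i,x_i),\ \partial_z^2U_i,\ \partial_mU_i\big).$$

For arrays with $N$ rows we write $\langle a,b\rangle=N^{-1}\sum_ia_ib_i^\top$ and $\|a\|^2=\operatorname{tr}\langle a,a\rangle$. The Euclidean norm is $|\cdot|$, and $\mu[\cdot]$ is the Gibbs average.

A *test of degree $d$* is a random vector $A\in\mathbb R^N$ whose entries are polynomials of degree at most $d$ in $G$. Its coefficients may depend arbitrarily on the labels. By the Hermite expansion, every noise-stable algorithm with bounded output is approximated in $L^2$ by tests of bounded degree.

### C. Examples and related work

*Mismatched low-rank estimation.* One observes $Y_{ij}=\theta_i\theta_j/\sqrt N+\sqrt{\Delta_0}\,G_{ij}$, and assumes a prior $P_X$ of any rank $r$ and a noise variance $\Delta$. This is the problem of [1]. Its posterior is (1) with

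$$\phi=(\theta x,\,xx^\top),\quad m=(M,\Sigma),\quad U=\frac{\sqrt{\Delta_0}}{2\Delta}\,x\cdot z+\frac{|M|^2}{2\Delta}-\frac{|\Sigma|^2}{4\Delta},\tag{2}$$

with $U$ cut off outside the range of $m$. We have dropped a bounded diagonal term from $H$, which does not affect Theorem 2.

*Bipartite and multi-species models.* The label records the species, different species occupy different coordinates of $x$, and $U$ is bilinear in $(x,z)$.

*Perceptrons, generalized linear models and committee machines.* The label says whether a site is a weight or a pattern. Weights have $U=0$. Patterns have $x=0$ and $U=-\beta\,\mathrm{loss}(\theta,z)$. A teacher is a set of frozen coordinates of $x$.

The closest earlier result is that of Chen and Tang [3]. In the Sherrington–Kirkpatrick model, they proved that Bolthausen's iteration [2] converges to the local magnetizations under a replica symmetric concentration hypothesis. In the RSB phase of mixed $p$-spin models, Sellke [4] iterates the Parisi nonlinearity as the first stage of an optimization algorithm. He interprets its output heuristically as the root of the ultrametric tree, in the picture of [5]. ASP was extended to generalized linear models in [6].

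Free energies of mismatched and non-convex spin glasses are studied in [7–9]. In particular, Chen and Mourrat [8] derive critical point equations from the cavity method, and we obtain the RSB equations in the same way. Disorder chaos for the Sherrington–Kirkpatrick model is due to Chatterjee and to W.-K. Chen [10]. The equivalence between AMP and low-degree polynomials in [11] concerns estimation of a planted signal, whereas our target is a sample from a possibly glassy measure. We rely on Panchenko's ultrametricity and synchronization theorems [13, 14].

## II. Approximate survey propagation for general models

### A. Reminder of AMP and its state evolution

Let $\eta_t(\theta,T)$ be vector-valued denoisers that are $C^1$ and uniformly Lipschitz in $T$, with $\mathbb E|\eta_t(\theta,0)|^2<\infty$. AMP starts from $\hat\sigma^0=T^0=0$ and iterates

$$\hat\sigma^{t+1}_i=\eta_t(\theta_i,T_i^t),\qquad T_i^{t+1}=\sum_jW_{ij}\hat\sigma_j^{t+1}-b_t\hat\sigma_i^t,\qquad b_t=\mathbb E\,\partial_T\eta_t(\theta,Z^t).\tag{3}$$

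Here $(Z^t)$ is a centered Gaussian process independent of $\theta\sim P_0$, with $Z^0=0$ and

$$\mathbb E\,Z^{t+1}(Z^{u+1})^\top=\mathbb E\,\eta_t(\theta,Z^t)\,\eta_u(\theta,Z^u)^\top.$$

**Theorem 1 (State evolution [12]).** *Fix $t$. Let $\psi$ be a product of two functions of $(\theta,T^0,\dots,T^t)$, each uniformly Lipschitz in the fields and square integrable at zero field. Then $N^{-1}\sum_i\psi(\theta_i,T_i^0,\dots,T_i^t)\to\mathbb E\psi(\theta,Z^0,\dots,Z^t)$ in probability.*

Several runs on the same matrix, stacked side by side, form one iteration of type (3). The theorem therefore gives their joint law as well.

### B. The RSB equations

For $\kappa=(m,\Lambda,h)$ and $T=(\omega,B)\in\mathbb R^{2r}$, define the single-site energy and free energy

$$e(\theta,x,T)=U(\theta,x,\omega,m)+B\cdot x+\tfrac12x^\top\Lambda x+h\cdot\phi(\theta,x),\qquad f(\theta,T)=\log\int \exp e(\theta,x,T)\,P_X(dx|\theta).\tag{4}$$

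If $J$ exchanges the two halves of $\mathbb R^{2r}$, then $J\nabla_T f$ is the single-site mean of $\sigma=(x,\partial_zU)$.

An *order parameter* is a triple $\pi=(\kappa,q,q_d)$. Here $s\mapsto q(s)$ is a right-continuous nondecreasing path of positive semidefinite $2r\times2r$ matrices on $[0,1)$, bounded by $q_d$. We restrict $\kappa$ and $q_d$ to large fixed balls and give the paths the $L^1$ topology. The order parameters then form a compact set.

A $k$-RSB path equals $q_a$ on $[s_a,s_{a+1})$, where $0=s_0<\dots<s_{k+1}=1$. Put $q_{k+1}=q_d$ and $f_{k+1}=f$, and define

$$f_{a-1}(\theta,T)=\frac1{s_a}\log\mathbb E\exp\big(s_af_a(\theta,T+Z_a)\big),\qquad Z_a\sim\mathcal N(0,q_a-q_{a-1}).\tag{5}$$

This recursion defines a Markov chain. Draw $\theta\sim P_0$ and $X_0\sim\mathcal N(0,q_0)$. Set $X_a=X_{a-1}+Z_a$, with the law of $Z_a$ tilted by $\exp[s_af_a(\theta,X_a)-s_af_{a-1}(\theta,X_{a-1})]$. Finally draw $x$ from the single-site measure at $T=X_{k+1}$. The *RSB equations* are

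$$q_a=p_a:=\mathbb E\big[(J\nabla f_a)(J\nabla f_a)^\top(\theta,X_a)\big]\ \ (a\le k),\qquad q_d=\mathbb E\,\sigma\sigma^\top,\qquad \kappa=\mathbb E(\phi,\partial_z^2U,\partial_mU).\tag{6}$$

We call $\pi$ a *solution* if it is a limit of finite-step parameters that satisfy (6) up to errors tending to zero. The first error is measured by $\sum_a(s_{a+1}-s_a)|q_a-p_a|$. Full RSB solutions are thus included.

### C. The ASP algorithm and its point-wise convergence

For $0\preceq Q\preceq q(0)$ define

$$\eta_{\pi,Q}(\theta,T)=\mathbb E\,J\nabla f_0(\theta,T+Z),\qquad Z\sim\mathcal N(0,q(0)-Q).$$

**ASP at $\pi$** is the iteration (3) with $\eta_t=\eta_{\pi,Q_t}$, where

$$Q_0=0,\qquad Q_{t+1}=\mathbb E\big[\eta_t\eta_t^\top(\theta,Z^t)\big],\qquad Z^t\sim\mathcal N(0,Q_t).$$

We write $\hat\sigma^t_\pi$ for its iterates. Let $\mathcal P_t$ be the set of $\pi$ with $Q_0,\dots,Q_t\preceq q(0)$, on which $\hat\sigma_\pi^{t+1}$ is defined. Let $\mathcal R$ be the set of solutions that lie in every $\mathcal P_t$. By Jensen's inequality, $\mathcal R$ contains every exact $k$-RSB solution.

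**Lemma 1.** *The denoiser $\eta_{\pi,Q}$ extends to all paths. It and its Jacobian are uniformly bounded, uniformly Lipschitz in $T$, and continuous in $(\pi,Q)$ for the supremum norm. For $Q\preceq Q'\preceq q(0)$,*

$$\eta_{\pi,Q}(\theta,T)=\mathbb E\,\eta_{\pi,Q'}(\theta,T+Z),\qquad Z\sim\mathcal N(0,Q'-Q).\tag{7}$$

*The sets $\mathcal P_t$ and $\mathcal R$ are compact. On the event $\|W\|_{\rm op}\le3$, the map $\pi\mapsto\hat\sigma^t_\pi$ has a modulus of continuity independent of $N$, $W$ and the labels.*

The proof is in Appendix A. In particular, finitely many parameters, each approximated with finitely many RSB levels, reproduce all the outputs at time $t$ to any fixed accuracy.

**Proposition 1 (Convergence).** *Let $\pi\in\mathcal R$. Then $Q_t$ increases to a limit $Q_*$, and for $u\ge t$,*
$$\|\hat\sigma^u_\pi-\hat\sigma^t_\pi\|^2\to\operatorname{tr}(Q_u-Q_t).$$
*Suppose another AMP run has produced a field with limiting law $\mathcal N(0,Q_*)$, independent of $\theta$. Continue that run with the fixed denoiser $\eta_{\pi,Q_*}$, and let $\check\sigma^t$ be its output after $t$ more steps. Then*
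$$\|\check\sigma^t-\hat\sigma^t_\pi\|^2\to\operatorname{tr}(Q_*-Q_t).$$

*Proof.* By (7) and Jensen's inequality the map $Q_t\mapsto Q_{t+1}$ is monotone. Hence $Q_t$ increases to a fixed point $Q_*$, and the fields $\check Z^t$ of the second run keep covariance $Q_*$.

Stack the two runs. We claim that $\mathbb E\check Z^t(Z^t)^\top=Q_t$, which is trivial at $t=0$. If it holds at $t$, then $\check Z^t-Z^t$ is independent of $Z^t$. So (7) gives $\mathbb E[\eta_{\pi,Q_*}(\theta,\check Z^t)\mid\theta,Z^t]=\eta_t(\theta,Z^t)$, and the claim holds at $t+1$. The same induction gives $\mathbb EZ^u(Z^t)^\top=Q_t$. Now apply Theorem 1. ∎

For model (2) with $r=k=1$, the denoiser $\eta_{\pi,q_0}$ is that of [1] at its fixed point, with Parisi parameter $s_1$. If $Q_*\ne q_0$, our iteration has one more level, with Parisi parameter zero. This additional level is why it always converges.

## III. The stable part of a Gibbs sample

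### A. The main theorem

Fix $K\ge1$. To a configuration $x$ we attach the run of ASP closest to it, by a measurable choice of

$$\pi(x)\in\operatorname*{argmin}_{\pi\in\mathcal R}\sum_{t=1}^K\|\sigma(x)-\hat\sigma_\pi^t\|^2.$$

The remainder is $\rho^t(x)=\sigma(x)-\hat\sigma^t_{\pi(x)}$.

**Theorem 2.** *Consider any model (1) satisfying the standing assumptions. The set $\mathcal R$ is nonempty. For each $K$ there is a sequence $\varepsilon_N\to0$ such that, for all $1\le t\le K$,*

$$\mathbb E\,\mu\Big[\max_{\pi'\in\mathcal R}|\langle\hat\sigma^t_{\pi'},\rho^t\rangle|\Big]\le\varepsilon_N,\tag{8}$$

*and, for every test $A$ of degree less than $t$,*

$$\mathbb E\,\mu\big[|\langle A,\rho^t\rangle|\big]\le\varepsilon_N\,(\mathbb E\|A\|^2)^{1/2}.\tag{9}$$

The rest of this section proves the theorem. Fix $t\le K$ and a sequence of tests $A$ of degree $t-1$ with $\mathbb E\|A\|^2\le1$. Define

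$$D(x)=1\wedge\min_{\pi\in\mathcal R}\Big\{|\langle A,\sigma-\hat\sigma^t_\pi\rangle|+\sum_{l=1}^K\max_{\pi'\in\mathcal R}|\langle\hat\sigma^l_{\pi'},\sigma-\hat\sigma^l_\pi\rangle|\Big\},$$

with $D=1$ if $\mathcal R$ is empty. It suffices to prove

$$\mathbb E\,\mu[D]\to0.\tag{10}$$

Indeed, suppose $D<1$ and let $\pi$ attain the minimum. Expanding the squares in the definition of $\pi(x)$ gives $\sum_l\|\hat\sigma^l_{\pi(x)}-\hat\sigma^l_\pi\|^2\le CD$. The left sides of (8) and (9) then tend to zero by uniform integrability. Since the sequence of tests was arbitrary, the convergence is uniform in $A$.

### B. A representative set of sites

Let $S$ be a uniformly random set of $n=\lceil N^{9/10}\rceil$ sites, and write $\operatorname{av}_S$ for the average over $i\in S$. Let $\mathcal F$ be generated by $S$, all the labels, and $(G_{ij})_{i,j\notin S}$. For $i\in S$ put $g_i=(G_{ij})_{j\notin S}$.

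For a set of sites $I$, define $H^I$, $\sigma^I$ and $\kappa^I$ by deleting those sites from all sums, keeping the normalizations and setting $\sigma^I_i=0$ on $I$. Let $v^l_\pi$ be the ASP iterates with the rows in $S$ set to zero at every step. They are $\mathcal F$-measurable. When $\|W\|_{\rm op}\le3$, boundedness and the Lipschitz bounds give

$$\|\sigma-\sigma^S\|+|\kappa-\kappa^S|+\|\hat\sigma^l_\pi-v^l_\pi\|\le C_l\sqrt{n/N},\tag{11}$$

uniformly in $x$ and $\pi$. We also need the cavity form of the ASP update, which is proved in Appendix B:

$$\mathbb E\operatorname{av}_S\big|\hat\sigma^{l+1}_{\pi,i}-\eta_l(\theta_i,(Wv^l_\pi)_i)\big|^2\to0.\tag{12}$$

From now on, tests may also depend on a random seed independent of everything else. The *local form* of a test $B$ at $i\in S$ is

$$a_i(g_i)=\mathbb E[B_i\mid\mathcal F,\text{seed},g_i].$$

A Hermite monomial of degree $d$ involves at most $2d$ sites. Given $i\in S$, it involves another site of $S$ with probability $O(dn/N)$. By orthogonality, a test of degree $d$ therefore satisfies

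$$\mathbb E\operatorname{av}_S|B_i-a_i(g_i)|^2+\mathbb E\big\|B-\mathbb E[B\mid\mathcal F,\text{seed}]\big\|^2\le Cd\,\frac nN\,\mathbb E\|B\|^2.\tag{13}$$

The local form of a column of $\hat\sigma^{l+1}_{\pi'}$ is instead defined as the corresponding component of $\eta_{\pi',Q_l(\pi')}(\theta_i,(Wv^l_{\pi'})_i)$.

We next define the *derived test* $B'$. Choose a uniform site $I$ among all $N$ sites, and a fresh Gaussian row $g'$. Let

$$B'_j=\sqrt N\,\frac{\partial B_I}{\partial G_{Ij}}\quad(j\ne I),\qquad B'_I=0,$$

evaluated with row and column $I$ of $G$ replaced by $g'$. We add $(I,g')$ to the seed. If $B$ has degree $d$, then $B'$ has degree $d-1$, and the Hermite expansion gives $\mathbb E\|B'\|^2\le d\,\mathbb E\|B\|^2$. We use the chain of tests

$$A^{(t-1)}=A,\qquad A^{(l-1)}=(A^{(l)})',\qquad A^{(-1)}=0.$$

Call a random function $X_N(x)$ *negligible* if, for some $\delta_N\to0$,

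$$\mathbb P\Big(\mu(|X_N|>\delta_N)>e^{-N^{3/4}}\Big)\to0.$$

For functions of two samples we use $\mu^{\otimes2}$.

**Lemma 2.** *The following are negligible, for fixed $l$ and fixed $\pi,\pi'\in\mathcal P_l$.*

*(a) The difference $\operatorname{av}_SF_i-N^{-1}\sum_iF_i$. Here the $F_i$ are functions of one or two samples that do not depend on $S$. They satisfy $|F_i|\le c_i$, where $c_i$ does not depend on the samples or on $S$, and $\mathbb E\|c\|^2\le C$.*

*(b) For $B$ a test in the chain or a column of $\hat\sigma^{l+1}_{\pi'}$, with local form $a_i$,*
$$\langle B,\sigma-\hat\sigma^{l+1}_\pi\rangle^\top-\operatorname{av}_S\,a_i(g_i)\big(\sigma_i-\eta_l(\theta_i,(Wv^l_\pi)_i)\big).$$

*(c) For $B$ a test in the chain, with local form $a_i$,*
$$\mathbb E_{I,g'}|\langle B',\sigma-\hat\sigma^l_\pi\rangle|-\operatorname{av}_S\,\mathbb E_{g'}\big|N^{-1/2}(\sigma^S-v^l_\pi)^\top\nabla a_i(g')\big|.$$

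*Proof.* (a) Sites with $c_i>N^{1/100}$ contribute $O(N^{-1/100})$ in expectation to either average, uniformly over the samples. For the other sites, fix everything except $S$ and apply Hoeffding's inequality for sampling without replacement. A deviation of $N^{-1/100}$ has probability at most $C\exp(-cN^{0.86})$. Integrate over the samples and use Markov's inequality.

(b) Apply (a) to $F_i=B_i(\sigma_i-\hat\sigma^{l+1}_{\pi,i})$, and then use (12) and (13).

(c) The first term is an average over $I$, so (a) replaces it by the average over $I\in S$. Since $B_i-a_i$ has bounded degree, the $L^2$ norm of its gradient is at most a constant times its own $L^2$ norm. Now use (11) and (13). ∎

### C. Conditioning and perturbing the other sites

Suppose that (10) fails. Along a subsequence, $\mathbb E\mu(D>2\epsilon)\ge2\epsilon$ for some $\epsilon>0$.

Define $D^S$ by replacing $(A,\sigma,\hat\sigma)$ with $(\mathbb E[A|\mathcal F],\sigma^S,v)$ in $D$. By (11) and (13), $\sup_x|D-D^S|\to0$ in probability. The set $\{D^S>\epsilon\}$ is $\mathcal F$-measurable and constrains only spins outside $S$. With probability at least $\epsilon/2$, its expected Gibbs mass given $\mathcal F$ is at least $\epsilon/2$.

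**Freezing $\mathcal F$.** By Markov's inequality and a diagonal argument, we can fix one such realization of $\mathcal F$ for each $N$ so that the following hold conditionally on it.

- With probability tending to one $\|W\|_{\rm op}\le3$, and $\sup_x|D-D^S|\to0$ in probability.
- The tests $A^{(l)}$ have bounded $\mathbb E\|A^{(l)}\|^2$, and their local forms have bounded $\operatorname{av}_S\mathbb E(a_i^2+|\nabla a_i|^2)$.
- Lemma 2(a) holds for the averages that define $\kappa$, the self-overlap and the overlap.
- Lemma 2(b), Lemma 2(c) and $\langle v^l_\pi,v^l_\pi\rangle\to Q_l$ hold for all $l$, with parameters in a countable dense subset of $\mathcal P_l$.
- We have $\operatorname{av}_SF(\theta_i)\to\mathbb EF(\theta)$ for the cascade expectations $F$ that enter (6) and (21). These form a separable family in the supremum norm, by Appendix A.

All probabilities below are conditional on this realization. The couplings that touch $S$, and the seeds, remain random.

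**Conditioning.** Split $\{D^S>\epsilon\}$ into polynomially many cells on which $\kappa^S$ and $\langle\sigma^S,\sigma^S\rangle$ vary by at most $1/N$. One cell $\Omega$ has $\mathbb E\mu(\Omega)\ge N^{-C}$. Along a subsequence, these two quantities converge uniformly on $\Omega$ to limits $\kappa$ and $q_d$.

Since $\partial H/\partial G_{ij}=\sigma_i^\top J\sigma_j/\sqrt N$, the function $\log\mu(\Omega)$ is $C\sqrt N$-Lipschitz in the remaining couplings. It exceeds $-C'\log N$ with probability at least $N^{-C'}$. Gaussian concentration therefore gives

$$\mathbb P\big(\mu(\Omega)\ge e^{-N^{2/3}}\big)\to1.\tag{14}$$

**Perturbing.** We use Panchenko's results in the following form. It combines the Ghirlanda–Guerra perturbation and ultrametricity [13, Chs. 2–3] with synchronization for vector spins [14]. Cascade arrays are recalled in Appendix A.

*There is a family of centered Gaussian processes $\mathfrak h_u$ of bounded variance, defined on arrays with bounded rows, with the following property. Let $\lambda_N$ be random finite measures on such arrays, independent of $\mathfrak h_u$, on whose supports the self-overlap tends uniformly to $q_d$. Suppose that $\log\int\exp(N^{1/3}\mathfrak h_u)\,d\lambda_N$ has mean absolute deviation $O(\sqrt N)$, uniformly in $u$. Then, for suitable deterministic $u_N$ and along a subsequence, the overlap array of the normalized measure $\exp(N^{1/3}\mathfrak h_{u_N})\lambda_N$ converges in law to the cascade array of some path $q$.*

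The limit is unchanged by conditioning on any event that is independent of $\mathfrak h$ and has probability bounded below. Indeed, the Ghirlanda–Guerra identities follow from concentration of each component of $\mathfrak h$ around its mean, followed by integration by parts in $\mathfrak h$ alone. Both steps survive such conditioning, with the same means, and those means determine the law of one overlap.

Put $V(x)=N^{1/3}\mathfrak h_{u_N}(\sigma^S(x))$. For a uniformly random pair $i\ne j$ in $S$, define the probability measures

$$\nu\propto\mathbf 1_\Omega\,e^V\mu,\qquad \nu^{ij}\propto\mathbf 1_\Omega\,e^{V+H^{\{i,j\}}}\prod_{p\ne i,j}P_X(dx_p|\theta_p).$$

We apply Panchenko's result to the law of $\sigma^S$ under $\nu^{ij}$, counting the pair as part of the disorder. Given the pair, the fluctuation bound is Gaussian concentration. Changing the pair moves the mean by $O(\sqrt N)$, because $\mathbb E\sup_x|H-H^{\{i,j\}}|=O(\sqrt N)$.

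We obtain a path $q$. The law of the overlap array of $\nu^{ij}$, given the pair, converges in probability to the cascade law of $q$. **From now on $\pi=(\kappa,q,q_d)$.**

Negligible quantities tend to zero in probability under $\nu$. To see this, note that $\mathbb E_V\mu[\mathbf 1_Ee^V]\le e^{CN^{2/3}}\mu(E)$ for any set $E$ independent of $V$. On the other hand, (14) and Jensen's inequality give $\mu[\mathbf 1_\Omega e^V]\ge e^{-2N^{2/3}}$ with probability tending to one. Both factors are dominated by $e^{-N^{3/4}}$. The argument for two samples is the same.

Consequently, the quantities in Lemma 2(b) and (c) vanish under $\nu$ for all parameters in $\mathcal P_l$. The extension from the dense subset uses Lemma 1, which applies equally to $v^l$. It also uses $\mathbb E|(W(v-v'))_i|^2=\|v-v'\|^2$, valid for $i\in S$ and deterministic $v,v'$ that vanish on $S$.

### D. The cavity step

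Neither $\Omega$ nor $V$ involves a spin or a coupling of $S$. Hence $\nu^{ij}$ is independent of rows $i$ and $j$, and $\nu$ is obtained by adding the two spins with weight $\exp(H-H^{\{i,j\}})$. Put $\zeta_a(x)=(W\sigma^S(x))_a$. Then

$$H-H^{\{i,j\}}=e(\theta_i,x_i,\zeta_i)+e(\theta_j,x_j,\zeta_j)+\mathrm{error}.\tag{15}$$

To verify this, fix the configuration and the disorder of the other sites. Expand each $U_p$, $p\neq i,j$, in the increment $W_{pi}x_i+W_{pj}x_j$ of $z_p$ and in the increment of $m$.

- The first-order terms give $B\cdot x$ and $h\cdot\phi$ in (4).
- The second-order term in $z$ has mean $\frac12\sum_{a=i,j}x_a^\top\Lambda x_a+o(1)$ over the two rows, and variance $O(1/N)$.
- All remaining terms are $O(N^{-1/2})$ in $L^2$.

Replacing $\sigma^{\{i,j\}}$ by $\sigma^S$ changes each field by a Gaussian of variance $O(n/N)$. So the error in (15) tends to zero in probability, at a rate uniform over configurations in $\Omega$.

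When the two rows of $W$ have norm at most 2, the left side of (15) is bounded by a constant plus a multiple of the norms of two Gaussian fields. Its exponential is therefore uniformly integrable. This has two consequences.

First, the weight and its $\nu^{ij}$-average have tight logarithms. Events concerning the other spins that have vanishing probability under $\nu$ therefore also have vanishing probability under $\nu^{ij}$.

Second, let $x^1,\dots,x^L$ be independent samples of $\nu^{ij}$, with normalized weights

$$w_\ell\propto\exp\big[f(\theta_i,\zeta_i(x^\ell))+f(\theta_j,\zeta_j(x^\ell))\big].$$

Let $\varphi$ and $\psi$ be bounded observables of $(\theta,x,z,m)$, Lipschitz in $(z,m)$. Write $\bar\varphi(\theta,T)$ and $\bar\psi(\theta,T)$ for their single-site means. Then

$$\mathbb E\Big|\nu[\varphi_i\psi_j]-\sum_{\ell\le L}w_\ell\,\bar\varphi(\theta_i,\zeta_i(x^\ell))\,\bar\psi(\theta_j,\zeta_j(x^\ell))\Big|\le CL^{-1/2}+o(1).\tag{16}$$

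The term $L^{-1/2}$ is the sampling error estimated in Appendix A. The same formula holds for two samples and a function of their overlap, with a double sum.

**Lemma 3 (One step).** *Let $v$ be a deterministic array vanishing on $S$, with $\langle v,v\rangle\to Q$. Put $u(x)=(\sigma^S(x)-v)/\sqrt N$. Let $a_i$ be deterministic $C^1$ functions with $\operatorname{av}_S\mathbb E_g(a_i^2+|\nabla a_i|^2)$ bounded. Suppose that, in probability under $\nu$,*

$$\langle v,\sigma^S-v\rangle\to0,\qquad \operatorname{av}_S\mathbb E_g|u^\top\nabla a_i(g)|\to0.\tag{17}$$

*Then $Q\preceq q(0)$ and, in probability under $\nu$,*

$$\operatorname{av}_S\,a_i(g_i)\big(\sigma_i-\eta_{\pi,Q}(\theta_i,(Wv)_i)\big)\to0.\tag{18}$$

*Proof.* The limits (17) also hold under $\nu^{ij}$. By the first of them, the Gram array $u(x^\ell)^\top u(x^{\ell'})$ converges in law to $R_{\ell\ell'}-Q$, where $R$ is the cascade array. This limit is therefore positive semidefinite.

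Fix $s>0$ and $L$. With positive probability, all overlaps among $L$ replicas of the cascade are at most $q(s)$. Summing over these replicas gives
$$L(q_d-Q)+L(L-1)(q(s)-Q)\succeq0.$$
Letting $L\to\infty$ and then $s\to0$ proves $Q\preceq q(0)$.

Write $T_a=(Wv)_a$ and $\eta^a=\eta_{\pi,Q}(\theta_a,T_a)$. Up to $o(1)$, the second moment of (18) is

$$\mathbb E\Big[a_i(g_i)\,a_j(g_j)\,\nu\big[(\sigma_i-\eta^i)\cdot(\sigma_j-\eta^j)\big]\Big].$$

The product $a_ia_j$ is bounded in $L^2$. By (16), at a cost of $CL^{-1/4}+o(1)$ we may replace the $\nu$-average by

$$\Psi=\sum_{\ell\le L}w_\ell\,\big(J\nabla f(\theta_i,T_i+\xi_{i\ell})-\eta^i\big)\cdot\big(J\nabla f(\theta_j,T_j+\xi_{j\ell})-\eta^j\big),\qquad \xi_{a\ell}=u(x^\ell)^\top g_a.$$

The function $\Psi$ is bounded, and so are $\partial_\xi\Psi$ and $\partial_T\partial_\xi\Psi$.

Condition on the pair and on the replicas, which are independent of $g_i$ and $g_j$. Inside the $\xi_{a\ell}$ only, replace $g_a$ by $\varrho g_a+\sqrt{1-\varrho^2}\,\tilde g_a$, where $\tilde g_a$ is an independent copy. This changes only the covariance between $g_a$ and $\xi_{a\ell}$. By Gaussian integration by parts, $|\partial_\varrho\mathbb E[a_ia_j\Psi]|$ is at most

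$$C_L\sum_{\ell\le L}\Big(\mathbb E_g|u(x^\ell)^\top\nabla a_i|+|\langle v,\sigma^S(x^\ell)-v\rangle|\;\mathbb E_g|a_i|\Big)\mathbb E_g|a_j|+(i\leftrightarrow j).$$

This bound tends to zero in probability by (17). It is bounded in $L^2$, so its mean tends to zero. We may therefore take $\varrho=0$.

At $\varrho=0$ the variables $\xi$ are independent of $(g_i,g_j)$. Given the pair, they converge in law to two conditionally independent Gaussian families with covariance $R-Q$. By the two-site formula of Appendix A, the conditional mean of $\Psi$ factorizes over the two sites as $N\to\infty$ and then $L\to\infty$, uniformly in the labels and in $T_i,T_j$. The factors are $\eta^i-\eta^i$ and $\eta^j-\eta^j$, so the limit is zero. ∎

The lemma also applies when the $a_i$ depend on a seed, provided that the moment bound holds in mean and (17) holds in probability. Otherwise one could choose a sequence of seeds satisfying the hypotheses and violating the conclusion.

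### E. Proof of Theorem 2

**Induction on iterations and degree.** We claim that $\pi\in\mathcal P_l$ for every $l$, and that in probability under $\nu$,

$$\langle\hat\sigma^l_{\pi'},\sigma-\hat\sigma^l_\pi\rangle\to0\quad(\pi'\in\mathcal R\cup\{\pi\}),\qquad\quad \langle A^{(l-1)},\sigma-\hat\sigma^l_\pi\rangle\to0\quad(l\le t).\tag{19}$$

Both limits are trivial at $l=0$. Assume them at $l$, and take $v=v^l_\pi$. The case $\pi'=\pi$ and (11) give the first condition in (17). Lemma 3 with $a_i=0$ then gives $Q_l\preceq q(0)$, so $\pi\in\mathcal P_l$.

We check the second condition in (17) for two kinds of local forms.

- For a column of $\hat\sigma^{l+1}_{\pi'}$, the gradient $\nabla a_i$ is a bounded combination of the columns of $v^l_{\pi'}/\sqrt N$. The condition follows from the first limit in (19).
- For the test $A^{(l)}$ with $l<t$, the second limit in (19) holds in $L^1$ by uniform integrability. The condition follows from Lemma 2(c).

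In both cases Lemma 3 gives (18), and Lemma 2(b) turns it into (19) at $l+1$.

**The parameter $\pi$ is a solution.** Approximate $q$ by step paths that are functions of $q$. Let $p(s)$ be a subsequential limit of the paths $(p_a)$ that they define through (6). Such a limit exists because these paths are bounded and nondecreasing.

Let $\chi$ be bounded and continuous, and let $R_{12}$ be the overlap of two samples. By Lemma 2(a),

$$\mathbb E\,\nu^{\otimes2}\big[\chi(R_{12})\,\big(\sigma_i^1(\sigma_i^2)^\top-R_{12}\big)\big]\to0.$$

Evaluating the left side by (16) and the cascade formula (21) gives

$$\int_0^1\chi(q(s))\,\big(p(s)-q(s)\big)\,ds=0.$$

The path $p$ is constant on every interval where $q$ is constant, so it is almost everywhere a function of $q$. Hence $p=q$ almost everywhere. The same argument with one sample and formula (20) gives the equations for $q_d$ and $\kappa$. Thus $\pi\in\mathcal R$.

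**Conclusion.** By Lemma 1, the first limit in (19) is uniform over $\pi'\in\mathcal R$. Since $\pi\in\mathcal R$, it follows that $D\to0$ under $\nu$. But $\nu$ is supported on $\Omega$, where $D^S>\epsilon$, and $\sup_x|D-D^S|\to0$. This contradiction proves (10). ∎

The proof remains valid if $\mathcal R$ is replaced by a closed subset that contains every parameter the construction of Section III.C can produce.

## IV. Behaviour and performance of ASP

### A. Marginals and mean-squared error

Let $\bar\sigma=\mu[\hat\sigma^t_{\pi(x)}]$. This is a convex combination of ASP outputs, with weights that may depend on the instance.

**Corollary 1.** *For every array $A$ of tests of degree less than $t$, with $\mathbb E\|A\|^2$ bounded,*

$$\mathbb E\|\mu[\sigma]-A\|^2=\mathbb E\|\mu[\sigma]-\bar\sigma\|^2+\mathbb E\|\bar\sigma-A\|^2+o(1).$$

*The identity holds separately for each column.*

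*Proof.* We have $\mu[\sigma]-\bar\sigma=\mu[\rho^t]$, so the cross term vanishes by (8) and (9). ∎

No polynomial of degree less than $t$ therefore approximates the marginals better than $\bar\sigma$ does. A planted signal is a test of degree zero. So $\bar\sigma$ also estimates the signal at least as well as exact marginalization of the mismatched posterior.

### B. Disorder chaos

Let $G'=\varrho G+\sqrt{1-\varrho^2}\,\tilde G$, where $0\le\varrho<1$ and $\tilde G$ is an independent copy of $G$. Draw $x$ and $x'$ from the two Gibbs measures, with the same labels. Let $\sigma,\sigma'$ be their extended spins and $\hat\sigma,\hat\sigma'$ their ASP outputs at time $t$.

**Corollary 2.** *There is a constant $C$, depending only on the model, such that*

$$\limsup_{N\to\infty}\mathbb E\big|\langle\sigma,\sigma'\rangle-\langle\hat\sigma,\hat\sigma'\rangle\big|^2\le C\varrho^{\,t}.$$

*If $P_X$, $\phi$ and $U$ are invariant under $(x,z)\mapsto(-x,-z)$, then $\langle\sigma,\sigma'\rangle\to0$.*

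*Proof.* Let $\rho$ be a column of $\rho^t$, and put $\Gamma=\mu[\rho\rho^\top]/N$. Let $P$ be the projection of $\Gamma$ on Hermite degrees less than $t$. For an independent standard Gaussian vector $\xi$,

$$\mathbb E|P|^2=\mathbb E\,\mu[\rho^\top P\rho]/N\le C\,\mathbb E\,\mu\big[|P\rho|\big]/\sqrt N=C'\,\mathbb E\,\mu\big[|\langle\sqrt NP\xi,\rho\rangle|\big].$$

Given $\xi$, the vector $\sqrt NP\xi$ is a test, and $\mathbb E\|\sqrt NP\xi\|^2=\mathbb E|P|^2$. So (9) gives $\mathbb E|P|^2\to0$.

Now let $y'$ be a bounded vector attached to the second sample, and put $\Gamma'=\mu'[y'y'^\top]/N$. Correlation $\varrho$ multiplies Hermite degree $d$ by $\varrho^d$. Hence
$$\mathbb E\langle\rho,y'\rangle^2=\mathbb E\operatorname{tr}\Gamma\Gamma'\le C\varrho^t+o(1).$$
Apply this, and its symmetric version, to the two terms of
$$\langle\sigma,\sigma'\rangle-\langle\hat\sigma,\hat\sigma'\rangle=\langle\sigma-\hat\sigma,\sigma'\rangle+\langle\hat\sigma,\sigma'-\hat\sigma'\rangle.$$

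In the invariant case $f$ is even in $T$, so every ASP output is zero. Let $t\to\infty$. ∎

### C. Replica symmetry implies that AMP is correct

For a constant path $q$, the denoiser $\eta_{\pi,q}$ is that of ordinary AMP, or of its generalized version for perceptrons.

**Corollary 3.** *Suppose there are $\kappa$, $q$ and $q_d$ with the following property. For every $\epsilon>0$ there is $c>0$ such that, with probability tending to one,*

$$\mu^{\otimes2}\Big(|\kappa(x^1)-\kappa|+|\langle\sigma^1,\sigma^1\rangle-q_d|+|\langle\sigma^1,\sigma^2\rangle-q|>\epsilon\Big)\le e^{-cN}.$$

*Then $\pi=(\kappa,q,q_d)$ belongs to $\mathcal R$ and $Q_*=q$. AMP with denoiser $\eta_{\pi,q}$, started from independent $\mathcal N(0,q)$ fields, satisfies*

$$\lim_{t\to\infty}\limsup_{N\to\infty}\mathbb E\|\mu[\sigma]-\check\sigma^t\|^2=0.$$

*Proof.* The displayed deviation is negligible. We add it to the list of conditions when freezing $\mathcal F$, and the construction can then produce only this $\pi$. So Theorem 2 and Corollary 2 hold with $\{\pi\}$ in place of $\mathcal R$. Letting $t\to\infty$ in Corollary 2 gives, for every $\varrho<1$,
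$$\limsup_N\mathbb E\operatorname{tr}\langle\sigma,\sigma'\rangle\le\operatorname{tr}Q_*.$$

With high probability $\|W-W'\|_{\rm op}\le C\sqrt{1-\varrho}$. On that event $\mu'\le e^{CN\sqrt{1-\varrho}}\mu$, and the two extended spins of any one configuration differ by at most $C\sqrt{1-\varrho}$. By the hypothesis, $\langle\sigma,\sigma'\rangle$ is therefore close to $q$ when $\varrho$ is close to one. Since $Q_*\preceq q$, this forces $Q_*=q$.

Finally, (8) gives $\mathbb E\|\mu[\sigma]-\hat\sigma^t_\pi\|^2\to\operatorname{tr}(q-Q_t)$. Proposition 1 completes the proof. ∎

### D. Running ASP from the data alone

In a planted model the label contains the hidden signal, so the denoisers above are not directly available to a statistician. We now remove this dependence for model (2), with a bounded scalar signal and any assumed rank, bounded prior and noise variance. Put

$$\lambda=\Delta_0^{-1/2},\qquad \mathcal O(\gamma)=\mathbb E\big[\mathbb E(\theta\mid\sqrt\gamma\,\theta+Z)^2\big],\qquad Z\sim\mathcal N(0,1).$$

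The state evolution of Bayes-optimal AMP is $\gamma\mapsto\lambda^2\mathcal O(\gamma)$.

**Theorem 3.** *Assume either that $P_0$ is uniform on $\{\pm1\}$, or that $\mathbb E\theta\ne0$ and $\gamma=\lambda^2\mathcal O(\gamma)$ has a unique solution. Fix $d$ and $\epsilon>0$. There is a randomized algorithm that takes only $Y$ as input and returns a list of $O(1)$ arrays. It uses $O(1)$ multiplications by $Y$ and at most one leading eigenvector. Each posterior sample $x$ can be assigned an element $\check x$ of the list so that, for large $N$,*

$$\mathbb E\,\mu\big[|\langle\check x,x-\check x\rangle|\big]\le\epsilon,\qquad \mathbb E\,\mu\big[|\langle A,x-\check x\rangle|\big]\le\epsilon\,(\mathbb E\|A\|^2)^{1/2}$$

*for every test $A$ of degree $d$. The constants and denoisers of the algorithm depend on $(P_0,\Delta_0,P_X,\Delta,d,\epsilon)$.*

*Proof.* In model (2) the second half of $\sigma$ is a multiple of $x$, so we keep only the $x$-components of all quantities.

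For each $\pi\in\mathcal R$ choose $t(\pi)>d$ with $\operatorname{tr}(Q_*-Q_{t(\pi)})\le\epsilon^2$. By Lemma 1, $\pi$ has a neighborhood on which the output at time $t(\pi)$ varies by at most $\epsilon$. Take a finite subcover and apply Theorem 2 with $K=\max t(\pi)$. After rescaling $\epsilon$, it remains to compute each of finitely many outputs $\hat x_\pi^{t(\pi)}$ to accuracy $2\epsilon$.

By (4), the denoiser $\eta_{\pi,Q_*}$ depends on $(\theta,T)$ only through $F=T+\lambda\theta M$. By (6), $\mathbb E[\theta\,\eta_{\pi,Q_*}]=M$. Up to $o(1)$, the second iteration of Proposition 1 is therefore an iteration on $F$ with the observed matrix $Y/\sqrt{N\Delta_0}\approx W+\lambda\theta\theta^\top/N$. We only need an initial field with limiting law $\lambda\theta M+\mathcal N(0,Q_*)$.

Such a field has signal-to-noise ratio $\gamma_\pi=\lambda^2M^\top Q_*^+M$, where $Q_*^+$ is the pseudoinverse. The number $M^\top Q_*^+M$ is the squared norm of the projection of $\theta$ on the components of $\eta_{\pi,Q_*}$, which are functions of that field. Hence $\gamma_\pi\le\lambda^2\mathcal O(\gamma_\pi)$. It follows that $\gamma_\pi$ is at most the largest fixed point $\gamma_+$ of the Bayes state evolution.

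If $\gamma_+=0$, then $M=0$ and we start from pure noise. Otherwise, an AMP iterate $o$ with limiting law $\sqrt{\gamma_+}\,\theta+Z$ yields the required field

$$F=\frac{\lambda M}{\sqrt{\gamma_+}}\,o+\mathcal N\Big(0,\ Q_*-\frac{\lambda^2}{\gamma_+}MM^\top\Big).$$

The covariance is positive semidefinite because $\gamma_\pi\le\gamma_+$. The subsequent iterates are Lipschitz in $F$, so it suffices to approach $\gamma_+$ arbitrarily closely. When $\mathbb E\theta\neq0$, Bayes AMP does so by the uniqueness assumption.

For Rademacher signals, $\gamma_+>0$ exactly when $\lambda>1$, and it then attracts every positive starting value [16]. We start from the leading eigenvector and try both signs. To place this start within Theorem 1 we use the device of [17]. The linear AMP

$$y^{l+1}=\lambda^{-1}(W+\lambda\theta\theta^\top/N)\,y^l-\lambda^{-2}y^{l-1},\qquad y^0=0,\quad y^1=\theta,$$

has $\langle\theta,y^l\rangle\to1$, and its two-time overlaps follow the contraction $c\mapsto1+c/\lambda^2$. Its iterates thus approach an eigenvector with eigenvalue $\lambda+\lambda^{-1}>2$. By interlacing this is the leading eigenvector, and Lipschitz dependence on the initialization completes the proof. ∎

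## V. Conclusions and open questions

For every model of the form (1), the RSB equations describe an object attached to the individual instance. ASP, run at a suitable solution, returns the part of a Gibbs sample that polynomials of bounded degree can detect. The remainders of two samples decorrelate under any fixed amount of noise in the disorder. Further levels of symmetry breaking matter because they determine the denoiser that computes this stable part.

The theorem does not say which solutions carry Gibbs weight, except under the hypothesis of Corollary 3. In general it provides a bounded list of candidates at each accuracy. A selection rule would presumably come from a variational formula for the free energy.

The proof also needs positive temperature and a smooth energy, so exact minimizers and hard constraints remain open. Finally, the degree is fixed as $N\to\infty$. It would be interesting to know at which degree the remainder first becomes visible.

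## Appendix A: Cascade formulas and proof of Lemma 1

Let $(\tau_{\ell\ell'})$ be the overlap array of the Ruelle probability cascade with $\tau_{12}$ uniform on $[0,1]$. The *cascade array* of $\pi$ is $R_{\ell\ell'}=q(\tau_{\ell\ell'})$ for $\ell\ne\ell'$, with $R_{\ell\ell}=q_d$.

Given $R$, let $(\xi_\ell)$ be centered Gaussian vectors with $\mathbb E\xi_\ell\xi_{\ell'}^\top=R_{\ell\ell'}-Q$. For $\ell\le L$ take normalized weights $w_\ell\propto\exp f(\theta,T+\xi_\ell)$, and write $\varphi_\ell=\varphi(T+\xi_\ell)$.

For a step path, run the chain of Section II.B at fixed $\theta$, starting from $X_0\sim\mathcal N(T,q_0-Q)$. Put $\varphi^a=\mathbb E[\varphi(X_{k+1})|X_a]$. For bounded continuous $\varphi$ and $\chi$, the standard identities for tilted cascades [13, 15] read

$$\lim_{L\to\infty}\mathbb E\sum_\ell w_\ell\varphi_\ell=\mathbb E\varphi(X_{k+1}),\tag{20}$$

$$\lim_{L\to\infty}\mathbb E\sum_{\ell,\ell'}w_\ell w_{\ell'}\,\chi(R_{\ell\ell'})\,\varphi_\ell\varphi_{\ell'}^\top=\sum_{a=0}^k(s_{a+1}-s_a)\,\chi(q_a)\,\mathbb E\,\varphi^a(\varphi^a)^\top.\tag{21}$$

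They hold for any Lipschitz $f$, in any dimension.

**The two-site formula.** Apply these identities to two sites with conditionally independent Gaussian families and free energy $f(\theta_i,\cdot)+f(\theta_j,\cdot)$. The recursion (5) is additive, so the chain is a pair of independent chains. The tilted mean of a product of observables of the two sites is thus the product of their one-site means.

**Uniformity.** The $\xi_\ell$ are exchangeable, and hence conditionally i.i.d. Also $|f(\theta,T+\xi)-f(\theta,T)|\le C|\xi|$. Divide the numerator and denominator of $\sum w_\ell\varphi_\ell$ by $Le^{f(\theta,T)}$. Each is then within $CL^{-1/2}$ of its limit in $L^2$. By Jensen's inequality, the reciprocal of the limiting denominator is bounded in $L^2$.

The error at finite $L$ is therefore $O(L^{-1/2})$, uniformly in $(\pi,Q,\theta,T)$. The same argument gives the sampling error in (16).

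At fixed $L$ and for Lipschitz $\varphi$, the expectations are continuous in $(\pi,Q)$, uniformly in $(\theta,T)$. This is because $L^1$ convergence of paths implies convergence of $R$ in probability, and the matrix square root is continuous. So the limits, and the two-site formula, extend continuously to all paths.

**Proof of Lemma 1.** With $\varphi=J\nabla f$, the right side of (20) is $\eta_{\pi,Q}(\theta,T)$. This defines the extension and proves its continuity. The first two $T$-derivatives of $\sum w_\ell\varphi_\ell$ are bounded independently of $L$. This gives the derivative bounds, and continuity of the Jacobian follows by interpolation.

Adding an independent $\mathcal N(0,Q'-Q)$ vector common to all replicas proves (7).

By induction, $Q_{t+1}$ and $b_t$ are continuous on $\mathcal P_t$. The condition that $Q_{t+1}\preceq q(s)$ for almost every $s$ is closed, so $\mathcal P_{t+1}$ is compact. The solutions form a closed set by definition, so $\mathcal R$ is compact. The modulus of continuity of the iterates follows by induction in (3). ∎

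## Appendix B: The cavity form of the ASP update

We prove (12). Fix $\delta>0$, and let $S'$ contain each site independently with probability $\delta$. Treat membership in $S'$ as part of the label. Alongside ASP, run the iteration $y^l$ whose denoisers are $\eta_l$ outside $S'$ and zero on $S'$, with its own matrices $b_l$.

At a site $i\in S'$ the field of this second run is exactly $(Wy^l)_i$, because its Onsager term vanishes. The joint state evolution is continuous in $\delta$, and the two runs coincide at $\delta=0$. Let $I$ be a uniform site, and condition on $I\in S'$. Theorem 1 gives

$$\lim_{\delta\to0}\limsup_{N\to\infty}\ \mathbb E\Big[\|y^l-\hat\sigma^l\|^2+\big|\hat\sigma_I^{l+1}-\eta_l(\theta_I,(Wy^l)_I)\big|^2\Big]=0.$$

Now choose $S$ uniformly among the sets of size $n$ that contain $I$. Both $y^l$ and $v^l$ are independent of row $I$, so

$$\mathbb E|(W(y^l-v^l))_I|^2=\mathbb E\|y^l-v^l\|^2.$$

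By (11) and the previous limit, the right side vanishes as $N\to\infty$ and then $\delta\to0$. Since $\eta_l$ is Lipschitz and the left side of (12) does not depend on $\delta$, (12) follows. ∎
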